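\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,mathtools,booktabs,array,xcolor}
\usepackage[colorlinks=true,linkcolor=blue!45!black,citecolor=blue!45!black,urlcolor=blue!45!black]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ps}{\mathbb P_\star}
\newcommand{\Es}{\mathbb E_\star}
\newcommand{\Poi}{\operatorname{Poisson}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\calL}{\mathcal L}
\newcommand{\calE}{\mathcal E}
\newcommand{\calG}{\mathcal G}
\newcommand{\calB}{\mathcal B}
\newcommand{\AC}{\mathsf{AC}^0}
\newcommand{\NC}{\mathsf{NC}^1}
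\newcommand{\NP}{\mathsf{NP}}
\newcommand{\eps}{\varepsilon}

\title[Circuit Lower Bounds for Wide Random $K$-SAT]{Near-Exhaustive Lower Bounds for Bounded-Depth and Monotone Circuits on Wide Random $K$-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\begin{abstract}
We study the circuit complexity of random $K$-SAT on $N$ variables when $10^5d\log_2N\le K\le\sqrt N$. Put $\eta=d\log_2N/K$ and $\eps=110\eta\ln(1/\eta)$. When the expected number of solutions tends to a positive constant, we prove that the output of every depth-$d$ $\AC$ circuit of size at most $2^{(1-\eps)N}$ is asymptotically independent of the number of solutions. In the limit, such a circuit decides satisfiability no better than a constant guess. With high probability it also gives the same answer on a random uniquely satisfiable formula and on the unsatisfiable formula obtained by changing the signs of one random redundant clause. At or below the critical density, a depth-$d$ circuit of size $S$ finds a solution with probability at most $S2^{\eps N}$ times that of one random guess. For monotone circuits of any depth, independence holds at almost all clause counts in the critical window, with the exponent corresponding to $d=1$. For $N^{\Omega(1)}\le K\le\sqrt N$ and large fixed depth, the optimal size for deciding critical formulas is $2^{N-\Theta(N\log^2K/K)}$. At logarithmic width, improving $\eps$ to $o(\eta)$ would separate $\NP$ from nonuniform $\NC$.
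\end{abstract}
\maketitle

\section{Introduction}
If the solutions of a random formula occur independently, must a computation examine nearly all assignments to find one? For wide clauses at the satisfiability threshold, the number of solutions has the same limit law as the number of successes in $2^N$ independent trials. This suggests that exhaustive search is close to optimal. However, at logarithmic width the formula has only polynomially many clauses, and a circuit of exponential size can read all of them many times. A limit law for the count does not restrict such a circuit.

We prove that exhaustive search is nearly optimal for two classical models, bounded-depth circuits and monotone circuits, once the width is a large multiple of $\log N$. For circuits of depth $d$ on $K$-SAT formulas with $N$ variables, the relevant parameter is
\[
 \eta=\frac{d\log_2N}{K}.
\]
When $\eta$ is small and $K\le\sqrt N$, such a circuit can save only a fraction $O(\eta\log(1/\eta))$ of the exponent $N$. Below that size, its output is asymptotically independent of the solution count.

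\subsection{Background and related work}
Frieze and Wormald~\cite{FW} found the threshold when $K-\log_2N\to\infty$, and Coja-Oghlan and Frieze~\cite{CF} obtained the limiting satisfiability probability for moderately growing width. Liu and Zhao~\cite{LZ} showed that the critical solution count is asymptotically Poisson exactly when $N2^{-K}\to0$. They also showed that, in a slightly larger range, a typical uniquely satisfiable formula can be made unsatisfiable by changing the signs of almost any one clause.

These pairs of formulas were introduced by Fang et al.~\cite{FLL}. They conjecture that, at width $\lceil a\log_2N\rceil$ with $a>1$, deterministic algorithms need time $2^{(1-o(1))N}$ to tell the two kinds apart. Growing width has become more important since the recent subexponential algorithms for every fixed width; see the account in~\cite{WX}. The evidence in~\cite{FLL} includes clause-query bounds and $2^{\Omega(N)}$ bounds on proof size. Wu and Xu~\cite{WX} proved bounds of the form $2^{N-o(N)}$ for two particular procedures, ordered backtracking and unit propagation with fair guesses. For fixed width, Bresler and Huang~\cite{BH} proved that low-degree polynomials fail to find solutions above a density of order $2^K\log K/K$.

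Our method descends from Rossman's lower bound for cliques in random graphs~\cite{Ros08}, which was developed further in~\cite{Amano,LRR}. Amano~\cite{Amano} obtained nearly optimal exponents for cliques in hypergraphs. Choudhury et al.~\cite{CLSS} and Chukhin~\cite{Chu} recently proved nearly optimal constant-depth bounds for Orthogonal Vectors, the latter through hypercliques of growing size. Hyperclique can be written as a CNF formula, so we do not claim a worst-case constant-depth bound for structured formulas as new. Average-case bounds of order $n^{\Theta_d(k)}$ for planted $k$-XOR and $k$-SUM appear in~\cite{XOR}. For monotone circuits, we use Rossman's closure method~\cite{Ros14}; see also~\cite{CKR}. Monotone lower bounds for subformulas of a random logarithmic-width formula were proved in~\cite{HP,FPPR}, without a near-exhaustive exponent.

We treat the uniform $K$-SAT ensemble itself. To our knowledge, these are the first lower bounds for this ensemble that approach the exponent of exhaustive search in either circuit model. At polynomial width they show that the saving of order $N\log^2K/K$ achieved by Lincoln and Yedidia~\cite{LY} is optimal in constant depth.

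\subsection{Results and proof strategy}
The main theorem gives independence between the solution count and the output of a bounded-depth circuit of size $2^{(1-O(\eta\log(1/\eta)))N}$. The circuit may also contain arbitrary gates of moderate fan-in. The same argument treats the one-clause pairs of~\cite{FLL,LZ} and gives a tradeoff between size and success probability for finding solutions. For superlogarithmic width up to $\sqrt N$, it determines the constant-depth search exponent at every fixed fraction of the threshold density.

We plant an assignment by resampling the clauses that it falsifies. Resampling subsets of these clauses gives a Boolean cube of formulas, on which each gate is a polynomial. Rossman's argument follows the set of coordinates on which a gate depends. At exponential size we follow its degree instead. Section~\ref{sec:active} shows that a large degree requires a nonzero coefficient of intermediate order, and that each gate has few such coefficients. Section~\ref{sec:cube} shows that each of them is relevant to few planted assignments, because its clauses cover almost all variables. Section~\ref{sec:independence} turns this into independence by Stein's method and treats monotone circuits. Section~\ref{sec:upper} proves the upper bounds.

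\section{Model and main results}\label{sec:model}
\subsection{The ensemble and the circuits}
Let $\Omega$ be the set of clauses on $K$ distinct variables from $[N]$. The formula $F=(F_1,\ldots,F_M)$ has an independent uniform element of $\Omega$ in each slot. Write $X=X(F)$ for its number of solutions, and put
\[
 p=2^{-K},\qquad q=1-p,\qquad \lambda_N=\E X=2^Nq^M.
\]
We call the ensemble \emph{critical} if
\begin{equation}\label{eq:critical}
 \lambda_N\longrightarrow\lambda\in(0,\infty).
\end{equation}
For $K\to\infty$, this implies $M\sim2^KN\ln2$.

Under the \emph{planted law} $\Ps$, an assignment $\sigma$ is uniform and $F$ is conditioned on $\sigma\models F$. For every function $\psi$,
\begin{equation}\label{eq:sizebias}
 \E\sum_{\tau\models F}\psi(\tau,F)=\lambda_N\Es\psi(\sigma,F).
\end{equation}
A slot is \emph{redundant} if deleting it leaves the solution set unchanged. We use the following result of Liu and Zhao, in which $N$ may run along any subsequence.

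\begin{proposition}[{\cite[Theorems 2.2 and 5.4]{LZ}}]\label{prop:LZ}
Assume~\eqref{eq:critical} and $N2^{-K}\to0$. Then $\E[X(X-1)]\to\lambda^2$ and $X\Rightarrow\Poi(\lambda)$. Conditional on $X=1$, all but $o(M)$ slots are redundant with probability $1-o(1)$.
\end{proposition}

\begin{definition}
A \emph{$(d,B)$-circuit} is an acyclic circuit with three kinds of nodes:
\begin{enumerate}
\item inputs, each an arbitrary Boolean function of one clause slot;
\item AND and OR gates of unbounded fan-in;
\item \emph{local gates}, each an arbitrary Boolean function of at most $B$ nodes.
\end{enumerate}
Every path contains at most $d$ gates. At most $N$ nodes are listed as outputs, and $f(F)$ denotes the output vector. The size is the number of nodes.
\end{definition}

An $\AC$ circuit uses only AND and OR gates. Its inputs are the bits stating that a given literal occurs in a given slot, and their negations. A depth-$d$ $\AC$ circuit is thus a $(d,N)$-circuit. No uniformity is assumed.

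The integers $K$, $d\ge1$ and $B$ may depend on $N$. Our lower bounds assume
\begin{equation}\label{eq:range}
 K\le\sqrt N,\qquad B\ge N,\qquad \eta:=\frac{d\log_2B}{K}\le10^{-5},
\end{equation}
and are stated in terms of
\[
 \eps=110\,\eta\ln(1/\eta).
\]
The constants are not optimized. We measure the dependence between the output and the solution count by
\[
 \Delta_M(f)=\TV\bigl(\calL(f(F),X),\ \calL(f(F))\otimes\Poi(\lambda_N)\bigr).
\]
All limits below are uniform over the stated classes of circuits.

\subsection{Statements}
\begin{theorem}[Independence from the solution count]\label{thm:main}
Assume~\eqref{eq:critical} and~\eqref{eq:range}. Every $(d,B)$-circuit $f$ of size at most $2^{(1-\eps)N}$ satisfies $\Delta_M(f)\to0$. In particular, it decides satisfiability correctly with probability at most
\[
 \max\{e^{-\lambda},1-e^{-\lambda}\}+o(1).
\]
\end{theorem}

Exhaustive search has constant depth and size $2^{N+o(N)}$. For every fixed $d$ and $\delta>0$, the theorem gives an $\AC$ lower bound $2^{(1-\delta)N}$ at width $K=O(\log N)$, where the formula has polynomial size.

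\begin{theorem}[One-clause pairs]\label{thm:pairs}
Let $f$ and the ensemble be as in Theorem~\ref{thm:main}. Draw $F$ conditional on $X=1$ and choose a uniform redundant slot, which exists with probability $1-o(1)$. Change the signs in that slot so that the unique solution falsifies it. The resulting formula $F^\dagger$ is unsatisfiable, and $f(F)=f(F^\dagger)$ with probability $1-o(1)$.
\end{theorem}

\begin{theorem}[Search and detection]\label{thm:search}
Assume~\eqref{eq:range} and $M\le B2^K$. Let $f$ be a $(d,B)$-circuit of size $S$. If $f$ has $N$ outputs, then for all sufficiently large $N$,
\begin{align}
 \Ps(f(F)=\sigma)&\le S\,2^{-(1-\eps)N},\label{eq:invert}\\
 \PP(f(F)\models F)&\le S\,2^{\eps N}q^M.\label{eq:search}
\end{align}
If $S\le2^{(1-\eps)N}$, the laws of $f(F)$ under $\PP$ and $\Ps$ have total variation distance $o(1)$.
\end{theorem}

One random guess succeeds with probability $q^M$, so each node is worth at most $2^{\eps N}$ guesses. The last assertion also bounds refutation: a circuit of that size that accepts all satisfiable formulas accepts almost all formulas.

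\begin{theorem}[Monotone circuits]\label{thm:monotone}
Assume~\eqref{eq:range} with $d=1$ and $B=N$, and define $\eps$ accordingly. Fix $0<\lambda_-<\lambda_+<\infty$ and let
\[
 I_N=\{M:\lambda_-\le2^Nq^M\le\lambda_+\}.
\]
Let $f$ be a circuit of any depth with at most $2^{(1-\eps)N}$ binary AND and OR gates and one output. Its inputs are the unnegated indicators that $C$ occurs in $F$, for $C\in\Omega$. Then
\[
 \frac1{|I_N|}\sum_{M\in I_N}\Delta_M(f)\longrightarrow0.
\]
\end{theorem}

Unsatisfiability is a monotone function of these inputs, and exhaustive search computes it with $2^{N+o(N)}$ binary gates.

\begin{theorem}[Sharpness]\label{thm:sharp}
There is an absolute constant $d_0$ such that the first two assertions hold for every fixed $d\ge d_0$.
\begin{enumerate}
\item Let $K/\log N\to\infty$, $K\le\sqrt N$, and $M\sim\alpha2^KN\ln2$ with fixed $\alpha\in(0,1)$. The least size of a depth-$d$ $\AC$ circuit that finds a solution with probability at least $1/2$ is $2^{(\alpha+o(1))N}$.
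\item Assume~\eqref{eq:critical} and $N^\gamma\le K\le\sqrt N$ with fixed $\gamma>0$. Fix $0<\delta<\min\{e^{-\lambda},1-e^{-\lambda}\}$. The least size of a depth-$d$ $\AC$ circuit that decides satisfiability with error probability at most $\delta$ is
\[
 2^{N-\Theta(N\log^2K/K)},
\]
with constants depending on $d$ and $\gamma$.
\item Suppose that $\NP$ is contained in nonuniform $\NC$. Then there are $c>0$ and $d_1$ with the following property. For fixed $a\ge d\ge d_1$ and $K=\lceil a\log_2N\rceil$, depth-$d$ $\AC$ circuits of size $2^{(1-cd/a)N}$ decide critical formulas with error probability $o(1)$.
\end{enumerate}
\end{theorem}

By the third assertion, replacing $\eps$ in Theorem~\ref{thm:main} by a function that is $o(\eta)$ as $\eta\to0$ would separate $\NP$ from nonuniform $\NC$.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}ll@{}}
\toprule
Clause width $K$ & Least circuit size\\\midrule
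$\lceil a\log_2N\rceil$, $a\ge10^5d$ & at least $2^{(1-O((d/a)\log(a/d)))N}$\\[3pt]
$K/\log N\to\infty$, $K\le\sqrt N$ & $2^{(1-o(1))N}$\\[3pt]
$N^\gamma\le K\le\sqrt N$ & $2^{N-\Theta(N\log^2K/K)}$\\\bottomrule
\end{tabular}
\caption{The size needed by $\AC$ circuits of fixed depth $d\ge d_0$ to decide critical formulas with a constant advantage over the best constant guess.}
\end{table}

\section{Interactions among resampled clauses}\label{sec:active}
In Sections~\ref{sec:active}--\ref{sec:independence} we assume~\eqref{eq:range} and $M\le B2^K$, and take $N$ sufficiently large. The bound on $M$ holds in the critical window. Put
\[
 s=\ln(1/\eta),\qquad w=\lceil4sN/K\rceil,\qquad L=B^{10d}=2^{10\eta K}.
\]
We have $\eta K\ge\log_2B\ge\log_2N$, $\eta N\ge\sqrt N$ and $11\le s\le\ln K$. Consequently,
\begin{equation}\label{eq:basic}
 w\le5sN/K,\qquad 2w\le N,\qquad L^{2w}\le2^{100\eta sN},\qquad \log_2M\le2\sqrt N.
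\end{equation}

\subsection{Records and degrees}
Let $F'$ be an independent copy of $F$. For $T\subseteq[M]$, let $F^T$ have clause $F'_i$ in the slots $i\in T$ and clause $F_i$ elsewhere. If $g$ is a real function of formulas, then $g(F^T)$ is a multilinear polynomial in the indicator vector $y$ of $T$. The coefficient of $\prod_{i\in W}y_i$ is
\begin{equation}\label{eq:mobius}
 \widehat g(W)=\sum_{T\subseteq W}(-1)^{|W\setminus T|}g(F^T).
\end{equation}
It does not change when $T$ is restricted to the subsets of a set $V\supseteq W$. Write $\deg_Vg$ for the degree of this restriction. Then $\deg_V(g_1g_2)\le\deg_Vg_1+\deg_Vg_2$.

Fix a $(d,B)$-circuit of size $S\le2^N$, and order the children of each gate. We attach to each gate a string of at most $B$ bits, called its \emph{record}. The record of a local gate lists the values of its children. The record of an OR gate is the index of its first child with value one, or zero if there is none. This index has $N$ bits. The record of an AND gate is defined in the same way from the first child with value zero. The output vector is one further record, so there are at most $2S$ records.

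\begin{definition}
A nonempty set $W\subseteq[M]$ is \emph{active} for a record $\Phi$ if $\widehat{\phi\circ\Phi}(W)\ne0$ for some real function $\phi$.
\end{definition}
For a fixed circuit, the active sets depend only on $(F,F')$.

\begin{lemma}[Degree propagation]\label{lem:degree}
Let $V\subseteq[M]$. Suppose that no record has an active set $W\subseteq V$ with $w<|W|\le2w$. Then every node, and every real function of the output vector, has $\deg_V$ at most $w$.
\end{lemma}
\begin{proof}
By assumption, a function of a record whose degree on $V$ is at most $2w$ has degree at most $w$. Inputs have degree at most one. Consider a gate whose children $g_1,g_2,\ldots$ have degree at most $w$.

For an OR gate, each prefix $o_i=g_1\vee\cdots\vee g_i$ is a function of the record. If $\deg_Vo_{i-1}\le w$, then $o_i=o_{i-1}+g_i-o_{i-1}g_i$ has degree at most $2w$, and hence at most $w$. Induction on $i$ proves the bound for the gate. The same argument applies to the prefix products of an AND gate.

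For a local gate, every function of $(g_1,\ldots,g_i)$ is a function of the record. It can be written as
\[
 g_i\,\phi_1(g_1,\ldots,g_{i-1})+(1-g_i)\,\phi_0(g_1,\ldots,g_{i-1}).
\]
Induction on $i$ shows again that all these functions have degree at most $w$. This last argument also applies to the list of outputs.
\end{proof}

\subsection{The number of active sets}
We use H\aa stad's switching lemma~\cite{Has} in the form stated in~\cite[Section~4.4]{OD}. Leave each variable free independently with probability $\theta_0\le1/5$, and set the others uniformly. A DNF or CNF of width at most $t$ then has decision-tree depth at least $k$ with probability at most $(5\theta_0t)^k$. The next lemma is a vector-valued relative of Tal's bound on the higher-order influences of $\AC$ circuits~\cite{Tal}.

\begin{lemma}[Few active sets]\label{lem:active}
For each record and each $1\le j\le N$, the expected number of active sets of size $j$ is at most $L^j$.
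\end{lemma}
\begin{proof}
Generate independent uniform clauses $H_{i,0},H_{i,1}$ for $i\in[M]$ and a uniform $z\in\{0,1\}^M$. Set $F_i=H_{i,z_i}$ and $F'_i=H_{i,1-z_i}$, and condition on $H$. Each input is now a constant or a literal in $z$. Passing from $F$ to $F^T$ flips the coordinates of $z$ in $T$.

Compute every node together with its negation, and expand each local gate as a DNF. Each bit in the record of an AND or OR gate is a DNF in its children, with at most one term per child. Hence all bits of the given record are computed by an AND/OR circuit of depth at most $2d$ with at most $2^{4B}$ gates.

Put $t=B^2$, and apply $2d$ successive random restrictions with $\theta_0=1/(10t)$. If the children of a gate have decision trees of depth at most $t$, the gate is a DNF or CNF of width at most $t$. After the next restriction it has such a tree, except with probability $2^{-t}$. The combined restriction can be generated by choosing a set $U\subseteq[M]$ independently of $z$, including each slot with probability
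\[
 \theta=(10t)^{-2d}\ge B^{-6d},
\]
and fixing the other coordinates to their values in $z$. Except with probability $2^{4B-t}$, every bit of the restricted record has a tree of depth at most $t$. Running these trees in turn, without repeating queries, gives one tree of depth at most $Bt=B^3$ for the whole record.

Express this tree in the flip variables $y_i$, $i\in U$. For a leaf $\ell$, let $P_\ell$ and $Q_\ell$ be the sets of queries answered by one and by zero. Every function of the record is a linear combination of the products
\[
 \prod_{i\in P_\ell}y_i\prod_{i\in Q_\ell}(1-y_i).
\]
An active set $W\subseteq U$ therefore satisfies $P_\ell\subseteq W\subseteq P_\ell\cup Q_\ell$ for some leaf $\ell$. Encode $W$ by the $j$ positions at which its elements are queried on the path to $\ell$, together with the $j$ answers. All other answers on this path are zero, so the code determines the path and $W$. Thus $U$ contains at most $(2B^3)^j$ active sets of size $j$.

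Let $A_j$ be the total number of active sets of size $j$. Since $U$ is independent of $z$,
\[
 \theta^j\,\E A_j\le(2B^3)^j+2^{4B-t}M^j\le B^{4j}.
\]
Here we used $4B+j\log_2M\le4B+2N^{3/2}\le t$. It follows that $\E A_j\le B^{(6d+4)j}\le L^j$.
\end{proof}

\section{The planted cube}\label{sec:cube}
\subsection{Coupling and expansion}
Let $\sigma$ be uniform and independent of $(F,F')$. Define
\[
 V=\{i:\sigma\text{ falsifies }F_i\},\qquad G=F^V,\qquad \calE=\{\sigma\models G\}.
\]
The \emph{planted cube} consists of the formulas $F^T$ with $T\subseteq V$. For $W\subseteq[M]$, let $v(W)$ be the number of variables occurring in the clauses $F_i$, $i\in W$. Falsifying these clauses determines all their variables, so
\begin{equation}\label{eq:contain}
 \PP(W\subseteq V\mid F,F')\le2^{-v(W)}.
\end{equation}

Let $\calG$ be the event that $\calE$ holds and every $W\subseteq V$ satisfies
\begin{align}
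 v(W)&\ge(1-2\eta)N &&\text{if }|W|\ge w,\label{eq:large}\\
 v(W)&\ge11\eta K|W| &&\text{if }|W|\le w.\label{eq:small}
\end{align}

\begin{lemma}[Planting and expansion]\label{lem:expansion}
We have $\PP(\calG)\to1$, uniformly for $M\le B2^K$. Conditional on either $\calE$ or $\calG$, the pair $(\sigma,G)$ has exactly the planted law.
\end{lemma}
\begin{proof}
First, $\PP(\calE^c)\le Mp^2\le B2^{-K}\to0$. Each slot belongs to $V$ independently with probability $p$. The set $V$, the variable sets of the clauses of $F$, and $\sigma$ are mutually independent.

Put $k=\lceil2\eta N\rceil$. If~\eqref{eq:large} fails, some $w$ clauses indexed by $V$ avoid some $k$ variables. This has probability at most
\[
 \binom Mwp^w\binom Nk\Bigl(1-\frac kN\Bigr)^{Kw}
 \le B^w\Bigl(\frac e{2\eta}\Bigr)^ke^{-Kwk/N}.
\]
The quantity $Kwk/(2N)$ is at least $w\log_2B$ and at least $2sk$. The last expression is therefore at most
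\[
 \bigl(Be^{-\log_2B}\bigr)^w(e\eta/2)^k\longrightarrow0.
\]

For $1\le j\le w$, put $k=\lfloor11\eta Kj\rfloor$. Then $k\le Kj/2$ and $k/N\le55\eta s\le e^{-4}$. The probability that some $j$ clauses indexed by $V$ use at most $k$ variables is at most
\[
 B^j\binom Nk\Bigl(\frac kN\Bigr)^{Kj}
 \le B^je^k\Bigl(\frac kN\Bigr)^{Kj-k}
 \le\bigl(Be^{-3K/2}\bigr)^j\le e^{-Kj}.
\]
Summing over $j$ shows that~\eqref{eq:small} holds with probability $1-o(1)$.

Now condition on $\sigma$, $V$ and $(F_i)_{i\in V}$. The event $\calE$ has conditional probability $q^{|V|}$. Given also $\calE$, the clauses of $G$ are independent and uniform among those satisfied by $\sigma$. The weight $q^{|V|}$ and conditions~\eqref{eq:large}--\eqref{eq:small} depend only on $V$ and the variable sets of $(F_i)_{i\in V}$, which are independent of $\sigma$. Thus $\sigma$ remains uniform under either conditioning.
\end{proof}

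\subsection{Small circuits are constant on the cube}
\begin{proposition}\label{prop:constant}
Let $f$ be a $(d,B)$-circuit of size $S\le2^{(1-\eps)N}$. With probability $1-o(1)$,
\[
 f(F^T)=f(F)\qquad\text{for every }T\subseteq V.
\]
\end{proposition}
\begin{proof}
Let $\calB$ be the event that some record has an active set $W\subseteq V$ with $w<|W|\le2w$. On $\calG$, such a set satisfies~\eqref{eq:large}. Condition on $(F,F')$ and sum~\eqref{eq:contain} over the active sets that satisfy this inequality. Lemma~\ref{lem:active} and~\eqref{eq:basic} give
\begin{equation}\label{eq:medium}
 \PP(\calG\cap\calB)\le2S\sum_{j=w+1}^{2w}L^j\,2^{-(1-2\eta)N}
 \le S\,2^{-(1-101\eta s)N}.
\end{equation}
This bound is valid for all $S\le2^N$. For $S\le2^{(1-\eps)N}$ it is at most $2^{-9\eta sN}=o(1)$.

Outside $\calB$, every output bit has degree at most $w$ on $V$, by Lemma~\ref{lem:degree}. If one of them is nonconstant on the cube, the output record has an active set $W\subseteq V$ with $1\le|W|\le w$. By~\eqref{eq:contain} and~\eqref{eq:small}, the probability that this occurs together with $\calG$ is at most
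\begin{equation}\label{eq:low}
 \sum_{j=1}^wL^j\,2^{-11\eta Kj}=\sum_{j=1}^w2^{-\eta Kj}\le\frac2N.
\end{equation}
Lemma~\ref{lem:expansion} completes the proof.
\end{proof}

The sum in~\eqref{eq:low} involves only the output record. Internal gates may well be nonconstant on the cube. The union bound over all gates is needed only for sets that determine almost all of $\sigma$.

\begin{proof}[Proof of Theorem~\ref{thm:search}]
The last assertion follows from Proposition~\ref{prop:constant} with $T=V$ and Lemma~\ref{lem:expansion}.

For~\eqref{eq:invert}, we may assume $S\le2^N$. Suppose that $\calB$ fails and $f(G)=\sigma$. Choose an inclusion-minimal $T\subseteq V$ with $f(F^T)=\sigma$. By~\eqref{eq:mobius}, the function $\ind_{\{f=\sigma\}}$ has coefficient one at $T$. Thus $T$ is empty or active for the output record, and Lemma~\ref{lem:degree} gives $|T|\le w$. It follows that $\sigma$ belongs to the list
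\[
 \{f(F^T): |T|\le w,\ T\text{ is empty or active for the output record}\}.
\]
This list is independent of $\sigma$ and has expected length at most $2L^w$. By Lemma~\ref{lem:expansion} and~\eqref{eq:medium},
\[
 \PP(\calG)\,\Ps(f(F)=\sigma)=\PP(\calG,\ f(G)=\sigma)
 \le S\,2^{-(1-101\eta s)N}+2L^w2^{-N}.
\]
Since $\PP(\calG)\to1$, this proves~\eqref{eq:invert}. Finally,~\eqref{eq:sizebias} gives
\[
 \PP(f(F)\models F)=2^Nq^M\,\Ps(f(F)=\sigma),
\]
which proves~\eqref{eq:search}.
\end{proof}

\section{Independence in the critical window}\label{sec:independence}
\subsection{Adding exactly one solution}
\begin{lemma}\label{lem:one}
Under~\eqref{eq:critical}, $\PP(X(G)=X(F)+1)\to1$.
\end{lemma}
\begin{proof}
Let $Y$ count the assignments other than $\sigma$ that satisfy both $F$ and $G$. Given $F$, each slot belongs to $V$ with probability $p$. Hence $\calE$ fails with conditional probability at most $Mp^2$. A given solution of $F$ falsifies $G$ with conditional probability at most $Mp^2$, and equals $\sigma$ with conditional probability $2^{-N}$. Therefore
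\[
 \E[Y\ind_\calE]\ge\lambda_N(1-2Mp^2-2^{-N})=\lambda-o(1).
\]
On the other hand, $\E X(F)\to\lambda$. Lemma~\ref{lem:expansion}, \eqref{eq:sizebias} and Proposition~\ref{prop:LZ} give
\[
 \E[(X(G)-1)\ind_\calE]\le\Es(X-1)=\frac{\E[X(X-1)]}{\lambda_N}\longrightarrow\lambda.
\]
The nonnegative integers $X(F)-Y\ind_\calE$ and $(X(G)-1-Y)\ind_\calE$ thus have expectations tending to zero. With probability $1-o(1)$, both vanish and $\calE$ holds.
\end{proof}

Planting raises the count by one while leaving the output unchanged. The Stein--Chen method converts these two facts into independence.

\begin{lemma}[Joint Poisson approximation]\label{lem:stein}
Under~\eqref{eq:critical}, uniformly over all functions $f$ of the formula,
\[
 \Delta_M(f)\le2\lambda_N\,\PP(f(F)\ne f(G))+o(1).
\]
\end{lemma}
\begin{proof}
Let $Z$ have law $\Poi(\lambda_N)$ and be independent of $F$. For every set $A$ of nonnegative integers there is a function $u_A$ with $|u_A|\le1$ such that
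\[
 \lambda_Nu_A(k+1)-ku_A(k)=\ind_A(k)-\PP(Z\in A)\qquad(k\ge0);
\]
see~\cite[Lemma~1.1.1]{BHJ}. Let $\mathcal A$ be a set of pairs $(b,k)$ with sections $A_b$, and put $u(b,k)=u_{A_b}(k)$. Using~\eqref{eq:sizebias},
\begin{align*}
 &\PP((f(F),X)\in\mathcal A)-\PP((f(F),Z)\in\mathcal A)\\
 &\qquad=\lambda_N\bigl(\E\,u(f(F),X+1)-\Es u(f(F),X)\bigr).
\end{align*}
By Lemma~\ref{lem:expansion}, the last expectation differs from $\E\,u(f(G),X(G))$ by at most $2\PP(\calE^c)$. Now apply Lemma~\ref{lem:one} and take the supremum over $\mathcal A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:constant} and Lemma~\ref{lem:stein} give $\Delta_M(f)\to0$. A guess independent of $Z$ agrees with $\ind_{\{Z>0\}}$ with probability at most $\max\{e^{-\lambda_N},1-e^{-\lambda_N}\}$.
\end{proof}

\subsection{Formulas differing in one clause}
\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
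Deleting a redundant slot leaves the unique solution, and the new clause excludes it. Thus $F^\dagger$ is unsatisfiable.

In the coupling of Section~\ref{sec:cube}, condition on $\calE\cap\{V\ne\emptyset\}$, which has probability $1-o(1)$. Choose $i$ uniformly from $V$. As in Lemma~\ref{lem:expansion}, $(\sigma,G)$ has the planted law and $i$ is an independent uniform slot. Given $\sigma$, $i$ and $(G_j)_{j\ne i}$, the clauses $G_i$ and $F_i$ are independent. Their laws $\mu$ and $\nu$ are uniform on the clauses satisfied and falsified by $\sigma$, respectively.

Let $\varphi(C)$ be the output of $f$ when slot $i$ of $G$ is replaced by $C$. Both $G$ and $F^{V\setminus\{i\}}$ lie in the planted cube, so Proposition~\ref{prop:constant} gives
\[
 \xi:=\PP(\varphi(G_i)\ne\varphi(F_i))\longrightarrow0.
\]
Let $C$ be the clause on the variables of $G_i$ that is falsified by $\sigma$. It has law $\nu$, although it depends on $G_i$. Draw a further independent clause $A$ with law $\mu$. Each of the pairs $(G_i,F_i)$, $(A,F_i)$ and $(A,C)$ has conditional law $\mu\otimes\nu$. Hence
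\[
 \PP(\varphi(G_i)\ne\varphi(C))\le3\xi.
\]

By~\eqref{eq:sizebias}, the planted and unplanted formula laws agree after conditioning on $X=1$. This conditioning costs a bounded factor, because $\Ps(X=1)=\PP(X=1)/\lambda_N\to e^{-\lambda}$. By Proposition~\ref{prop:LZ}, replacing a uniform slot by a uniform redundant slot changes the law by $o(1)$ in total variation.
\end{proof}

\subsection{Monotone circuits}
For monotone circuits, minimal accepted sets take the place of active sets. We call them \emph{minterms}. We use Rossman's robust sunflower lemma~\cite{Ros14}, also stated in~\cite{CKR}, in the following form. There is an absolute constant $C_0$ with this property. Let $0<\theta,\delta\le1/2$, and let $U$ contain each element independently with probability $\theta$. Given more than $(C_0j\ln(1/\delta)/\theta)^j$ sets of size $j$, there is a proper subset $Y$ of one of them such that $Y\cup U$ contains one of the given sets with probability at least $1-\delta$.

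Write $F-T$ for the formula obtained by deleting the slots in $T$.

\begin{lemma}[Comparison with random deletion]\label{lem:deletion}
Let $f$ be as in Theorem~\ref{thm:monotone}. Let $U\subseteq[M]$ contain each slot independently with probability $N^{-2}$, independently of all other variables. Uniformly for $M\in I_N$,
\[
 \PP\bigl(f(F-V)\ge f(F-U)\bigr)\longrightarrow1.
\]
\end{lemma}
\begin{proof}
Fix $F$. The function $g_\circ(T)=1-f(F-T)$ is increasing and is computed by the dual circuit. Each input of that circuit states that $T$ contains all slots holding a given clause. Thus $g_\circ$ has a monotone circuit with at most $S+M$ binary gates, where $S$ is the number of gates of $f$, and with inputs that are constants or bits $\ind_{\{i\in T\}}$.

Put $\delta=2^{-N^2}$. Following~\cite{Ros14}, call an increasing Boolean function $g$ \emph{closed} if, for every $Y$ with $|Y|\le2w$,
\[
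 \PP(g(Y\cup U)=1)\ge1-\delta\quad\Longrightarrow\quad g(Y)=1.
\]
The sunflower lemma shows that a closed function has at most $(C_0N^5)^j\le L^j$ minterms of size $j$, for $1\le j\le2w$. To close a function $g$, repeatedly choose a set $Y$ violating the implication and replace $g(T)$ by $g(T)\vee\ind_{\{Y\subseteq T\}}$. There are at most $(M+1)^{2w}$ steps. Each changes the value at $U$ with probability
\[
 \PP(Y\subseteq U,\ g(U)=0)\le\PP(g(Y\cup U)=0)\le\delta.
\]

Set $\bar g=g$ at the inputs. At a gate with children $g_1,g_2$, apply its operation to $\bar g_1,\bar g_2$ and close the result to obtain $\bar g$. These functions depend only on $F$. We have $\bar g_\circ\ge g_\circ$, and by~\eqref{eq:basic},
\[
 \PP(\bar g_\circ(U)\ne g_\circ(U))\le(S+M)(M+1)^{2w}\delta=o(1).
\]

Now average over $F$ and $\sigma$. Since $S+M\le2\cdot2^{(1-\eps)N}$, the sums~\eqref{eq:medium} and~\eqref{eq:low} apply with minterms in place of active sets. With probability $1-o(1)$, no $\bar g$ has a minterm $W\subseteq V$ with $w<|W|\le2w$, and $\bar g_\circ$ has none with $1\le|W|\le w$.

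Every minterm at a gate either was added during closure, and so has size at most $2w$, or is a union of at most two minterms of its children. By induction, all minterms contained in $V$ therefore have size at most $w$. In particular, $\bar g_\circ$ has no nonempty minterm in $V$. With probability $1-o(1)$ we conclude that
\[
 g_\circ(V)\le\bar g_\circ(V)=\bar g_\circ(\emptyset)\le\bar g_\circ(U)=g_\circ(U).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
Let $\pi(m)$ be the probability that $f=1$ on a random formula with $m$ clauses. This function is nondecreasing. Put $k=\lceil2^K/\sqrt N\rceil$. Since $\E|U|\le2^K/N$ and $\E|V|\le N$, both sets have size at most $k$ with probability $1-o(1)$.

Let $F^+$ consist of $F$ together with the clauses $F'_i$, $i\in V$. Given $(F,\sigma)$, these additional clauses are independent and uniform. Hence $\E f(F^+)\le\pi(M+k)+o(1)$. Lemma~\ref{lem:deletion} gives $\E f(F-V)\ge\pi(M-k)-o(1)$. Both $f(F)$ and $f(G)$ lie between $f(F-V)$ and $f(F^+)$, so
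\[
 \PP(f(F)\ne f(G))\le\pi(M+k)-\pi(M-k)+o(1).
\]
The differences on the right sum to at most $2k$ over $M\in I_N$, whereas $|I_N|=\Theta(2^K)$. Their average tends to zero. The error in Lemma~\ref{lem:stein} is uniform over $I_N$, because every sequence of such clause counts has a subsequence satisfying~\eqref{eq:critical}. Averaging that lemma proves the theorem.
\end{proof}

\section{Upper bounds}\label{sec:upper}
We use negations freely, since they can be moved to the inputs by doubling the size. We also use the standard depth reduction: a one-output circuit of fan-in two and depth $D$ has an equivalent $\AC$ circuit of
\begin{equation}\label{eq:flatten}
 \text{depth }2k\quad\text{and size }\exp\bigl(O(D+2^{D/k})\bigr).
\end{equation}
To obtain it, cut the circuit into $k$ bands and express each band by DNFs.

Our decision circuits never accept an unsatisfiable formula. By~\eqref{eq:sizebias}, their error probability is at most $\lambda_N\Ps(\text{reject})$. It therefore suffices to show that they accept planted formulas with high probability. Finally, put
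\[
 \rho(h)=\binom{N-h}K\Big/\binom NK\le e^{-Kh/N}.
\]
Two assignments at distance $h$ both falsify a uniform clause with probability $p\rho(h)$.

\subsection{Search below the threshold}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}(1)]
Here $q^{-M}=2^{(\alpha+o(1))N}$, and $\eps\to0$ for $B=N$. The lower bound follows from~\eqref{eq:search}.

Since $\alpha<1$, greedy packing gives $\lceil Nq^{-M}\rceil$ assignments at pairwise distances $\Omega(N)$. The expected number of solutions among them is at least $N$. For two of them at distance $h$, the probability that both are solutions is
\[
 (1-2p+p\rho(h))^M\le q^{2M}\exp\bigl(Mp\rho(h)/q^2\bigr)=(1+o(1))q^{2M},
\]
because $\rho(h)=o(1/N)$. By Chebyshev's inequality, one of them is a solution with probability $1-o(1)$. Testing all of them and returning the first solution takes constant depth and size $2^{(\alpha+o(1))N}$.
\end{proof}

\subsection{Polynomial width}
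The next construction is a constant-depth version of the sample-and-test algorithm of Lincoln and Yedidia~\cite{LY}. Candidates are selected in groups, as in the average-case formulas of Kane and Williams~\cite{KW}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(2)]
For $B=N$ we have $\eps=O_{d,\gamma}(\ln^2K/K)$, so Theorem~\ref{thm:main} gives the lower bound. For the upper bound, put
\[
 r=\Bigl\lfloor\frac{N\ln K}{4K}\Bigr\rfloor,\qquad Q=\binom Nr,\qquad \vartheta=\tfrac12K^{-1/4}.
\]
Then $\ln Q=\Theta(N\ln^2K/K)$, and $\rho(r)\ge(1-r/(N-K))^K\ge\vartheta$ for large $N$.

Divide the slots into $N^3$ buckets of nearly equal size. For an assignment $\tau$, let $Y_\tau$ count the buckets containing a clause falsified by $\tau$. Say that $\tau$ \emph{passes} if $Y_\tau\le(1-\vartheta/2)Mp$. Threshold functions of $N^3$ bits have fan-in-two depth $O(\log N)$. By~\eqref{eq:flatten}, the test has constant depth and size $\exp(O(\sqrt N))$.

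Under $\Ps$, fix $\sigma$ and an assignment $\tau$ at distance $h$ from it. Each clause is falsified by $\tau$ with probability $p(1-\rho(h))/q$, and each bucket contains $O(N^{-2})$ such clauses in expectation. Thus $Y_\tau$ is a sum of independent indicators with mean $Mp(1-\rho(h))+o(1)$. Chernoff's bound shows that $\tau$ passes with probability $1-o(1)$ if $h=r$, and with probability $\exp(-\Omega(N/\sqrt K))$ if $h\ge N/4$. A uniform $\tau$ has $h<N/4$ with probability at most $e^{-N/8}$. Since $\ln Q=o(N/\sqrt K)$, a uniform $\tau$ passes with probability $o(1/Q)$.

Choose $\lceil N2^N/Q^2\rceil$ groups, each consisting of $Q$ independent uniform assignments. In each group, the circuit selects the first member that passes, or an arbitrary member if none does. It tests all $Q$ assignments at distance $r$ from the selected member and accepts if it finds a solution. The depth is an absolute constant. Each group costs $Q\exp(O(\sqrt N))$ nodes, so the total size is
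\[
 2^NQ^{-1}\exp(O(\sqrt N))=2^{N-\Omega(N\ln^2K/K)}.
\]

With probability at least $1-e^{-N}$, some sampled assignment is at distance $r$ from $\sigma$. Consider the first one. It passes with probability $1-o(1)$. The earlier members of its group are uniform subject to having distance different from $r$, a condition of probability $1-o(1)$. By a union bound, none of them passes with probability $1-o(1)$. In that case the circuit tests $\sigma$ and accepts. Averaging gives a fixed choice of the groups with the same guarantee.
\end{proof}

\subsection{The obstruction at logarithmic width}
Assigning most variables leaves few clauses. Wu and Xu~\cite{WX} use this fact to transfer hardness between densities. Here it limits what can be proved without separating complexity classes.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(3)]
Let $1\le b\le a/2$, and put $\beta=b/a$ and $\Lambda=\lceil Ne^{\beta K}\rceil=N^{O(b)}$. Leave $\lfloor\beta N\rfloor$ variables free, and take an OR over all assignments to the others. If $J$ is the number of free variables in a uniform clause, then
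\[
 \E2^J=\sum_k\E\binom Jk\le\sum_k\binom Kk\beta^k\le e^{\beta K}.
\]
A clause therefore remains unsatisfied by a given partial assignment with probability $p\,\E2^J\le\Lambda/M$. Under $\Ps$, given $\sigma$, this probability is at most $2\Lambda/M$.

Divide the slots into $\Lambda^3$ buckets of size at most $\lceil M/\Lambda^3\rceil$. A branch rejects if some bucket contains two remaining clauses. Otherwise it collects the remaining clause, if any, from each bucket and decides the residual formula. The collection takes constant depth and polynomial size. At most $M^2/\Lambda^3$ pairs of slots share a bucket, so the branch agreeing with $\sigma$ rejects with probability at most $4/\Lambda$.

The residual formula has an encoding of length $N^{O(b)}$. By hypothesis, its satisfiability is computed in fan-in-two depth $O(b\log N)$. By~\eqref{eq:flatten}, it is computed in $\AC$ depth $O(b)$ and size $\exp(O(\sqrt N))$. The whole circuit has size $2^{(1-b/a+o(1))N}$ and depth at most $C_1b$, where $C_1\ge2$ does not depend on $a$ or $b$. Take $d_1=C_1$, $b=d/C_1$ and $c=1/(2C_1)$.
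\end{proof}

\section{Discussion}\label{sec:discussion}
\subsection{Counting and computation}
The lower bounds use width in two ways. First, $O(N\log(1/\eta)/K)$ falsified clauses determine almost all of an assignment. This limits the number of planted assignments for which one gate can reach a large degree, and it does not require criticality. Second, solution independence ensures that planting adds exactly one solution. This allows Stein's method to pass from the planted law to the entire distribution of the count.

The restrictions on the circuits are essential to the proofs. We do not prove the conjecture of~\cite{FLL} for general algorithms. At $K=\lceil a\log_2N\rceil$ with fixed $a$, our exponent is close to one but smaller than one. Theorem~\ref{thm:sharp}(3) shows that reaching exponent one at every fixed depth, even with $a\ge d$ depending on the depth, would separate $\NP$ from nonuniform $\NC$. The average over $M$ in Theorem~\ref{thm:monotone} has a similar explanation. On inputs of one fixed Hamming weight, monotone circuits simulate unrestricted circuits with polynomial overhead~\cite{Ber}.

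\subsection{Remaining questions}
At logarithmic width, a factor $\log(1/\eta)$ separates our loss in the exponent from the conditional upper bound. At polynomial width this factor is necessary by Theorem~\ref{thm:sharp}(2). We do not know whether it can be removed when $\eta$ is a small constant.

Our assumptions also exclude the widths between $\log_2N$ and $10^5d\log_2N$, although the Poisson law begins at the lower end of this range. For monotone circuits we know no obstruction to a bound $2^{(1-o(1))N}$ throughout the Poisson regime.

\section{Conclusion}
For widths between a large multiple of $d\log N$ and $\sqrt N$, independence of solutions has a computational counterpart. Below size $2^{(1-\eps)N}$, the output of a depth-$d$ circuit is asymptotically independent of the critical solution count, and it almost never changes when a unique solution is blocked by one random redundant clause. Monotone circuits of any depth satisfy the same independence statement at almost all critical clause counts.

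For large fixed depth, the bounds determine the search exponent at superlogarithmic width and the order of the optimal saving at polynomial width. At logarithmic width, the loss in the exponent cannot be improved by more than a logarithmic factor without separating $\NP$ from nonuniform $\NC$.

\begin{thebibliography}{99}
\bibitem{Amano} K.~Amano, $k$-Subgraph isomorphism on $\AC$ circuits, \emph{Comput. Complexity} 19 (2010), 183--210.
\bibitem{XOR} Average-case hardness of planted $k$-XOR and $k$-SUM in $\AC$ with applications to fine-grained cryptography, preprint, arXiv:2612.39335, 2026.
\bibitem{BHJ} A.~D. Barbour, L.~Holst, and S.~Janson, \emph{Poisson Approximation}, Oxford University Press, 1992.
\bibitem{Ber} S.~J. Berkowitz, On some relationships between monotone and non-monotone circuit complexity, technical report, University of Toronto, 1982.
\bibitem{BH} G.~Bresler and B.~Huang, The algorithmic phase transition of random $k$-SAT for low degree polynomials, \emph{Proc. FOCS}, 2021.
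\bibitem{CKR} B.~P. Cavalar, M.~Kumar, and B.~Rossman, Monotone circuit lower bounds from robust sunflowers, \emph{Algorithmica} 84 (2022), 3655--3685.
\bibitem{CLSS} T.~Choudhury, N.~Limaye, K.~Sreenivasaiah, and S.~Srinivasan, New and improved concrete lower bounds for Orthogonal Vectors, arXiv:2607.23799, 2026.
\bibitem{Chu} N.~Chukhin, Exhaustive search is hard to beat in constant depth for Hyperclique and Orthogonal Vectors, arXiv:2611.06231, 2026.
\bibitem{CF} A.~Coja-Oghlan and A.~Frieze, Random $k$-SAT: the limiting probability for satisfiability for moderately growing $k$, \emph{Electron. J. Combin.} 15 (2008), N2.
\bibitem{FLL} W.~Fang, X.~Li, J.~Liu, J.~Luo, Y.~Tong, and K.~Xu, Self-referential $K$-SAT and the finite analogue of G\"odel's incompleteness theorem, arXiv:2607.01671, 2026.
\bibitem{FPPR} N.~Fleming, D.~Pankratov, T.~Pitassi, and R.~Robere, Random $\Theta(\log n)$-CNFs are hard for cutting planes, \emph{Proc. FOCS}, 2017.
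\bibitem{FW} A.~Frieze and N.~C. Wormald, Random $k$-SAT: a tight threshold for moderately growing $k$, \emph{Combinatorica} 25 (2005), 297--305.
\bibitem{Has} J.~H\aa stad, Almost optimal lower bounds for small depth circuits, \emph{Proc. STOC}, 1986.
\bibitem{HP} P.~Hrube\v s and P.~Pudl\'ak, Random formulas, monotone circuits, and interpolation, \emph{Proc. FOCS}, 2017.
\bibitem{KW} D.~Kane and R.~Williams, The Orthogonal Vectors conjecture for branching programs and formulas, \emph{Proc. ITCS}, 2019; arXiv:1709.05294.
\bibitem{LRR} Y.~Li, A.~Razborov, and B.~Rossman, On the $\AC$ complexity of subgraph isomorphism, \emph{SIAM J. Comput.} 46 (2017), 936--971.
\bibitem{LY} A.~Lincoln and A.~Yedidia, Faster random $k$-CNF satisfiability, \emph{Proc. ICALP}, 2020.
\bibitem{LZ} J.~Liu and C.~Zhao, Solution independence and Poisson limits in random $K$-SAT with growing width, arXiv:2611.36117, 2026.
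\bibitem{OD} R.~O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.
\bibitem{Ros08} B.~Rossman, On the constant-depth complexity of $k$-clique, \emph{Proc. STOC}, 2008.
\bibitem{Ros14} B.~Rossman, The monotone complexity of $k$-clique on random graphs, \emph{SIAM J. Comput.} 43 (2014), 256--279.
\bibitem{Tal} A.~Tal, Tight bounds on the Fourier spectrum of $\AC$, \emph{Proc. CCC}, 2017.
\bibitem{WX} J.~Wu and K.~Xu, A phase transition from subexponential to near-exhaustive time in SAT, arXiv:2612.38461, 2026.
\end{thebibliography}
\end{document}
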